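# Exact Minimax Forecasting by Local Model Averaging in Divergent-Dimensional Functional-Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks whether local model averaging can match the best of all forecasting methods at a given value of the state variable. We study functional-coefficient regressions with $T$ observations, $q$ regressors and unknown smoothness $\beta\le2$. The data are stationary and geometrically mixing with exponential tails, and the error variance depends only on a scalar state. A forward-validation average over nested models and bandwidths is shown to attain the minimax risk, including its constant, simultaneously over a large family of classes. This holds when $q\le T^a$ for some $a<\beta/(2\beta+1)$ and the effective dimension exceeds $\log T$ by a slowly diverging factor. For $q\le\log^2T$, $\beta<2$ and coefficients with no assumed decay, we also find the exact cost of not knowing the smoothness. When $q/\log T\to c$, this cost vanishes if and only if $c$ is at least an explicit constant, which is about $4.5$ for Lipschitz coefficients.

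KEY WORDS: Adaptive estimation; Asymptotic optimality; Forward-validation; Functional-coefficient models; Minimax risk; Model averaging

JEL Classification: C14, C22, C53.

## 1 Introduction

The predictive content of economic variables often changes with the state of the economy. For example, the response of asset returns to monetary policy may depend on the fiscal position (Jansen et al., 2008). Functional-coefficient models describe such effects by letting regression coefficients vary with an observed state (Chen & Tsay, 1993; Cai et al., 2000). A forecaster knows the current state and needs accuracy there. Both the best regressors and the best bandwidth may be specific to that state.

Model averaging is a standard response to this uncertainty. Constant weights can be chosen by the Mallows criterion (Hansen, 2007), the jackknife (Hansen & Racine, 2012) or forward-validation (Zhang & Zhang, 2023). Yang (2008) studied localized selection, and Sun et al. (2021) introduced time-varying weights. More recently, Gao et al. (2026) proved optimality of covariate-dependent weights for risks averaged over the covariates.

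Our starting point is Sun, Hong & Cai (2023), who proposed state-dependent weights for functional-coefficient models of divergent dimension. They showed that their average is asymptotically as good as the best average of the same candidates. Their bandwidth is given, their loss is averaged over a window, and their optimality theorem requires misspecification to dominate estimation error. It remains to know whether some other method could forecast better at the state itself.

Results in fixed dimension are discouraging. Linear smoothers are not exactly minimax at a point (Sacks & Strawderman, 1982; Donoho & Liu, 1991). Moreover, unknown smoothness costs a logarithmic factor (Lepski, 1990; Brown & Low, 1996), with a constant determined by Lepski & Spokoiny (1997). Pointwise aggregation loses a logarithmic factor as well (Belomestny & Spokoiny, 2007). For integrated risks, Goldenshluger & Tsybakov (2001) obtained exact adaptation with constant coefficients, and Klopp & Pensky (2015) obtained adaptive rates with varying coefficients.

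Three difficulties therefore arise. First, no observation falls exactly at the current state, so validation is biased by an unknown amount. Second, a comparison with all estimators needs a lower bound with the exact constant. Third, the logarithmic obstacle has to be overcome. We show that a divergent dimension resolves all three. Under Conditions (C.1)–(C.4) below, the results are as follows.

1. For arbitrary candidates, arranged in groups of size at most $\log^2T$, our estimator matches the best within-group average at the given state, with leading constant one. The remainder is, up to logarithms, the error of estimating one scalar function. It does not depend on $q$ (Theorem 1).
2. With nested models and several bandwidths as candidates, the estimator is exactly minimax over every class defined by a smoothness bound and a monotone restriction on the models' approximation errors. This requires $q\le T^a$, $a<\beta/(2\beta+1)$, and an effective dimension slightly larger in order than $\log T$ (Theorem 2). Without the monotone restriction the constant is explicit (Theorem 3).
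3. For the unrestricted classes with $\beta<2$ and $1\le q\le\log^2T$, we determine the exact adaptive risk (Theorem 4). Adaptation becomes free at a finite, explicit value of $q/\log T$ (Corollary 1).

Two earlier findings are close in spirit. Blanchard et al. (2024) showed that averages of sample means from related populations approach an oracle improvement as the dimension grows. Cai & Low (2005) showed how the cost of adapting to a scalar function disappears when the loss is integrated over a large enough neighborhood. Here the loss stays at one state. To our knowledge, neither the exact adaptation in item 2 nor the critical dimension in item 3 has been obtained before.

Section 2 describes the estimators, and Section 3 states their properties. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Its Implementation

### 2.1 Model Setup

For a fixed horizon $h$, we observe
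$$Y_{t+h}=X_t'\alpha(U_t)+\varepsilon_{t+h},\qquad t=1,\dots,T,$$
where $U_t\in\mathbb R$, $X_t\in\mathbb R^q$, and $q$ may depend on $T$. Both $U_t$ and $X_t$ may contain lagged responses.

Fix a state $u_0$. Put $\theta=\alpha(u_0)$, $\Sigma(u)=\mathbb E(X_tX_t'\mid U_t=u)$ and $\Sigma=\Sigma(u_0)$. The loss of an estimate $z$ is
$$\|z-\theta\|^2=(z-\theta)'\Sigma(z-\theta).$$
This is the excess mean squared forecast error for a new draw with state $u_0$. We write $|\cdot|$ for the Euclidean and operator norms.

The $k$-th model uses the first $k$ regressors. Its approximation error at $u_0$ is
$$t_k=\min\{\|\theta-z\|^2:\ z_j=0\text{ for }j>k\},\qquad k\ge0,$$
so $t_k=0$ for $k\ge q$. Models with index above $q$ are identified with the $q$-th.

### 2.2 Estimation Procedure

Choose integers $s=s_T\ge2$ with $s\to\infty$, as slowly as desired, and $s=O(\log\log T)$. Let $m=\lceil\log^2T\rceil$. The validation sample $\mathcal V$ consists of the last $\lceil T/s\rceil$ dates. The training sample $\mathcal T$ consists of the first $n=T-\lceil T/s\rceil-m$ dates.

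Put $l_0=T^{-1/5}$. For $\mathcal A\in\{\mathcal T,\mathcal V\}$, let $\widehat\Sigma_{\mathcal A}$ be the average of $X_tX_t'$ over $t\in\mathcal A$ with $|U_t-u_0|\le l_0$, and let $\|z\|_{\mathcal A}^2=z'\widehat\Sigma_{\mathcal A}z$. Ties, empty windows and singular matrices are handled by any fixed measurable convention. A number is called dyadic if it is an integer power of 2.

Let $\widehat\alpha(b)$ be the coefficient of $X_t$ in the least squares regression of $Y_{t+h}$ on $X_t$ and $(U_t-u_0)X_t$, over $t\in\mathcal T$ with $|U_t-u_0|\le b$. Let $\widehat P_k$ be the projection on the $k$-th model in the norm $\|\cdot\|_{\mathcal T}$. The candidate for model $k$ and bandwidth $b$ is the minimum distance estimator $\widehat P_k\widehat\alpha(b)$.

For each dyadic $d\in[1,2q]$ and dyadic $e\in[1/T,1]$, form the group
$$\{\widehat P_{id}\,\widehat\alpha(ke):\ 1\le i,k\le s\}.\tag{1}$$
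When $q\le T$, there are $N=O(\log^2T)$ groups of $M=s^2$ candidates each.

### 2.3 Selection of Local Weight

The following rule applies to any $N$ groups of at most $M$ candidates computed from $\mathcal T$. Weights are arbitrary real numbers, so the averages of group $i$ form a subspace $E_i\subset\mathbb R^q$.

Let $\mathcal I=[e^{\sqrt{\log T}}/T,\ T^{-1/6}]$. For dyadic $b\in\mathcal I$, define
$$\mathrm{FV}_b(z)=\sum_{t\in\mathcal V}(Y_{t+h}-X_t'z)^2\,1\{|U_t-u_0|\le b\},\qquad \delta(b)=3\widehat v\sqrt{(M+x)/n_b}.$$
Here $n_b$ counts the validation dates in the window, and $x\ge1$ is a confidence parameter. The scale $\widehat v^2$ is the average of $Y_{t+h}^2$ over $t\in\mathcal V$ with $|U_t-u_0|\le l_0$.

**Algorithm 1.**

*Step 1.* For each $E=E_i+E_j$, including $i=j$, let $z_{E,b}$ minimize $\mathrm{FV}_b$ over $E$. Set $z_E=z_{E,\widehat b}$, where $\widehat b$ is the largest $b$ such that $\|z_{E,b}-z_{E,b'}\|_{\mathcal V}\le5\delta(b')$ for all $b'\le b$.

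*Step 2.* Compute
$$\Delta_{ij}=\|z_{E_i+E_j}-z_{E_i}\|_{\mathcal V}-\|z_{E_i+E_j}-z_{E_j}\|_{\mathcal V},\qquad \widehat\imath=\arg\min_i\max_j\Delta_{ij}.$$

*Output.* $\widehat\theta=z_{E_{\widehat\imath}}$, truncated, that is, replaced by zero if its Euclidean norm exceeds $\log T$.

Step 1 is the rule of Lepski (1990), applied to the validation window. Step 2 is a pairwise comparison in the spirit of Goldenshluger (2009). Validation estimates only a few weights, while the candidates estimate many coefficients. Its window can therefore be much narrower than their bandwidths, which makes its bias negligible.

### 2.4 Extension to Logarithmic Dimension

When $q\le\log^2T$, rare large errors affect the constant in the risk, and we add a safeguard. Define $g_\beta(v)=(1-|v|^\beta)_+$. For $x\ge0$, let $\chi(x)\ge0$ solve
$$\chi-q\log(1+\chi/q)=2x.\tag{2}$$

Compute $\widehat\theta$ from the groups (1) with $x=\sqrt{\log T}$. Let $\widetilde\theta$ be the truncated output of Step 1 for $E=\mathbb R^q$, $M=q$ and $x=\log T$. Let $\widehat\sigma^2$ be the mean squared residual from regressing $Y_{t+h}$ on $X_t$ over $t\in\mathcal T$ with $|U_t-u_0|\le l_0$.

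For each $\beta'\in\{1/s,2/s,\dots,2\}$ and each $b\in\mathcal I$ of the form $i2^{-j}$ with $1\le i\le s$, put $g_t=g_{\beta'}((U_t-u_0)/b)$ and
$$W(\beta',b)=\frac{\big|\widehat\Sigma_{\mathcal T}^{-1/2}\sum_{t\in\mathcal T}g_tX_t(Y_{t+h}-X_t'\widetilde\theta)\big|}{\widehat\sigma\,(\sum_{t\in\mathcal T}g_t^2)^{1/2}}.$$
With $p=q+\log T$, the test $(\beta',b)$ rejects if
$$W(\beta',b)>\{q+\chi(\log_+(l_0/b))\}^{1/2}+\sqrt p/s.\tag{3}$$
The safeguarded estimator $\widehat\theta^S$ equals $\widehat\theta$ if some rejecting test also satisfies
$$\|\widehat\theta-\widetilde\theta\|_{\mathcal T}^2\le s^3p/(Tb).\tag{4}$$
Otherwise it equals $\widetilde\theta$. Bandwidth-dependent test levels go back to Lepski & Spokoiny (1997). Chi-square thresholds for blocks of logarithmic size were used by Cai (1999).

## 3 Asymptotic Properties

All limits are taken as $T\to\infty$. The positive constants $C_0$, $f_0$, $\sigma^2$, $L$ and $\beta\in(0,2]$ are fixed and unknown. Put $\gamma=2\beta/(2\beta+1)$.

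**Condition (C.1).** *The process $(U_t,X_t,\varepsilon_{t+h})$ is strictly stationary and absolutely regular, with coefficient at most $C_0e^{-j/C_0}$ at lag $j$. For all $j\ge1$ and $b>0$, $\Pr(|U_t-u_0|\le b,\ |U_{t+j}-u_0|\le b)\le C_0b^2$.*

**Condition (C.2).** *For $|u-u_0|\le1$, $\mathbb E(\varepsilon_{t+h}\mid X_t,U_t=u)=0$ and $\mathbb E(\varepsilon_{t+h}^2\mid X_t,U_t=u)=\sigma^2(u)$. Also, $\Pr(|z'X_t|+|\varepsilon_{t+h}|>y\mid U_t=u)\le C_0e^{-y/C_0}$ for $y>0$ and $\|z\|=1$.*

**Condition (C.3).** *The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. The state has a density $f$, and for $|u-u_0|\le1$,*
$$|f(u)-f_0|+|\sigma^2(u)-\sigma^2|+|\Sigma(u)-\Sigma|\le C_0|u-u_0|.$$

**Condition (C.4).** *$\|\theta\|\le C_0$, and for some $\dot\theta$ with $\|\dot\theta\|\le C_0$,*
$$\|\alpha(u)-\theta-(u-u_0)\dot\theta\|\le L|u-u_0|^\beta\quad\text{for }|u-u_0|\le1.$$

**Remark 1.** The errors may be serially correlated, as they typically are when $h>1$. The mixing and tail conditions are stronger than those of Sun, Hong & Cai (2023), and the conditional variance may depend on the state only. Condition (C.4) is a vector version of the class of Sacks & Ylvisaker (1978) and Fan (1993). It restricts only the expansion around $u_0$.

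Let $\mathcal P(\beta,L)$ denote the set of laws satisfying (C.1)–(C.4).

**Theorem 1 (Asymptotic Optimality at a State).** *Let $q$ be arbitrary, $N\le T$ and $1\le M,x\le\log^2T$. Put $\mathcal L_T=\min_i\min_{z\in E_i}\|z-\theta\|^2$. Uniformly over $\mathcal P(\beta,L)$, with probability at least $1-2N^2e^{-x}\log T-O(T^{-1})$,*
$$\|\widehat\theta-\theta\|\le\Big(1+\frac C{\log T}\Big)\mathcal L_T^{1/2}+Cr_T,\qquad r_T=\Big\{\frac{s(M+x)}T\Big\}^{\gamma/2},$$
*where $C$ does not depend on $q$. Hence $\|\widehat\theta-\theta\|^2/\mathcal L_T\xrightarrow{p}1$ if $N^2e^{-x}\log T\to0$ and $r_T^2/\mathcal L_T\xrightarrow{p}0$.*

**Remark 2.** Correctly specified candidates are allowed, and so is $q>T$. For $\beta=2$, the oracle loss only has to dominate $T^{-4/5}$ times a power of $\log T$. For their window loss, Condition (C.6) of Sun, Hong & Cai (2023) requires the misspecification error per local observation to dominate at least $qT^{-2/5}$.

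We next compare $\widehat\theta$ with all estimators. Call a nonempty set $\Xi\subset[0,\infty)^q$ *monotone* if it is closed under decreasing coordinates. Let $\mathcal P(\beta,L,\Xi)$ consist of the laws in $\mathcal P(\beta,L)$ with $(t_0,\dots,t_{q-1})\in\Xi$. For such a class $\mathcal P$, define
$$R(\check\theta,\mathcal P)=\sup_{\mathcal P}\mathbb E\|\check\theta-\theta\|^2,\qquad R^*(\mathcal P)=\inf_{\check\theta}R(\check\theta,\mathcal P),$$
where the infimum is over all estimators, including those that know $\mathcal P$. The *effective dimension* of $\mathcal P$ is
$$J=\min\{k\ge1:\ \sup_{\mathcal P}t_k\le(k/T)^\gamma\}.$$

From now on, $C_0$ is assumed large enough that (C.1)–(C.3) hold for some design $(U_t,X_t)$ with i.i.d. $N(0,\sigma^2)$ errors independent of it. Fix any such design, and call the laws obtained by varying $\alpha$ *reference laws*. All our lower bounds use only these laws.

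**Theorem 2 (Exact Minimax Optimality).** *Let $\widehat\theta$ use the groups (1) and $x=\log T$. Let $\mathcal P=\mathcal P(\beta,L,\Xi_T)$ with $\Xi_T$ monotone. Suppose that $q\le T^a$ for some $a<\gamma/2$ and that $J/(s\log T)\to\infty$. Then $R^*(\mathcal P)\asymp(J/T)^\gamma$ and*
$$R(\widehat\theta,\mathcal P)/R^*(\mathcal P)\to1.$$

The estimator uses none of $\beta$, $L$ and $\Xi_T$. Thus a single local average is exactly minimax for all these classes.

To give explicit constants, define
$$V=\int g_\beta^2=\frac{4\beta^2}{(\beta+1)(2\beta+1)},\qquad \Phi(y)=L^{2/(2\beta+1)}\Big(\frac{\sigma^2y}{Vf_0T}\Big)^{\gamma},\qquad R_T^0=\frac{\Phi(2\beta q)}{2\beta+1}.$$

**Theorem 3 (Minimax Constant).** *Suppose that $q\le T^a$ for some $a<\gamma/2$. Then $R^*(\mathcal P(\beta,L))\le(1+o(1))R_T^0$, and the ratio of the two sides tends to one if $q\to\infty$.*

Finally, we determine what happens in smaller dimensions. With $\chi$ from (2), put
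$$\lambda=\tfrac45-\gamma,\qquad R_T^{\rm ad}=\max\{R_T^0,\ \Phi(\chi(\lambda\log T))\}.$$

**Theorem 4 (Exact Cost of Adaptation).** *Suppose that $1\le q\le\log^2T$.*

*(a) For every $\beta\in(0,2]$ and $L>0$,*
$$R(\widehat\theta^S,\mathcal P(\beta,L))\le R_T^{\rm ad}+o\big(\{(q+\log T)/T\}^\gamma\big).$$
*For $\beta<2$, the right side is $(1+o(1))R_T^{\rm ad}$.*

*(b) Let $\check\theta$ be any estimator with risk at most $T^{-4/5+o(1)}$ at the reference law with $\alpha\equiv0$. Then, for every $\beta\in(0,2)$ and $L>0$,*
$$R(\check\theta,\mathcal P(\beta,L))\ge(1-o(1))R_T^{\rm ad}.$$

The requirement in (b) is met by every estimator within a power of $\log T$ of the minimax risk for $\beta=2$, including $\widehat\theta^S$. Define
$$c^*(\beta)=\frac{2(4/5-\gamma)}{x_\beta-\log(1+x_\beta)},\qquad x_\beta=\gamma\,(2\beta+1)^{-1/(2\beta)}.$$

**Corollary 1 (Critical Dimension).** *Let $q/\log T\to c\in[0,\infty)$ and $\beta_0\in(0,2)$.*

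*(a) If $c\ge c^*(\beta_0)$, then $R(\widehat\theta^S,\mathcal P(\beta,L))/R^*(\mathcal P(\beta,L))\to1$ for every $\beta\in[\beta_0,2]$ and $L>0$.*

*(b) If $c<c^*(\beta_0)$, then every estimator $\check\theta$ attaining the minimax rate on some $\mathcal P(2,L')$ satisfies $\liminf R(\check\theta,\mathcal P(\beta_0,L))/R^*(\mathcal P(\beta_0,L))>1$ for every $L>0$.*

**Remark 3.** The second term in $R_T^{\rm ad}$ is the squared height of the largest bump in $\alpha$ that cannot be detected at level $T^{-\lambda}$. An adaptive estimator must ignore such bumps. As $q$ grows, detection becomes easier relative to estimation. From $q\approx c^*(\beta)\log T$ onward, ignoring them costs no more than the minimax risk.

## 4 Examples

The examples below evaluate the formulas of Section 3. They are not simulations.

**Example 1.** Let $\beta=2$ and $q\to\infty$, with $q\le T^a$ and $a<2/5$. Theorem 3 gives
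$$R^*\sim\tfrac34\,15^{-1/5}(2L)^{2/5}\{\sigma^2q/(f_0T)\}^{4/5}.$$
This is the constant found by Fan (1993) for linear smoothers of a scalar function. In divergent dimension it is the constant for all estimators.

**Example 2.** Let $\Xi$ impose $t_k\le(k+1)^{-2\nu}$, and let $q=\lfloor T^a\rfloor$ with $\gamma/(2\nu+\gamma)<a<\gamma/2$. Then $J\asymp T^{\gamma/(2\nu+\gamma)}$, and the minimax risk has order $T^{-2/(2+1/\beta+1/\nu)}$. The estimator $\widehat\theta$ attains it with the exact constant, knowing neither $\beta$ nor $\nu$.

**Example 3.** We have $c^*(1/2)\approx22.3$, $c^*(1)\approx4.50$ and $c^*(3/2)\approx1.17$. For $\beta=1$, the limit of $R_T^{\rm ad}/R^*$ is infinite at $c=0$, about $1.8$ at $c=1$, about $1.4$ at $c=2$, and exactly one for $c\ge c^*(1)$.

## 5 Conclusion

Under our conditions, local model averaging attains the smallest possible worst-case forecast risk at a given state, provided the effective dimension is large enough. For the unrestricted classes, we have identified exactly how many regressors make adaptation free.

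Several questions remain. Our results are asymptotic, and finite-sample tuning is not studied. We have not determined the critical dimension under a general monotone restriction. Smoothness above two, unknown state variables and nonstationary data also lie outside our analysis.

## Appendix

Take $u_0=0$. Gram–Schmidt orthonormalization of the regressors preserves the nested models and the procedures, so we also take $\Sigma=I$. Truncated estimators then have loss at most $C\log^2T$. Truncation is inactive for large $T$ whenever the untruncated estimate is bounded.

Put $r(u)=\alpha(u)-\theta-u\dot\theta$ for $|u|\le1$, and $r(u)=0$ otherwise. Let $P_k$ be the projection on the first $k$ coordinates.

A quantity is *negligible* if it is $O(T^{-A})$ for every $A$, and "w.o.p." means outside an event of negligible probability. Constants $c,C>0$ may change from line to line. All bounds are uniform over $\mathcal P(\beta,L)$. We use four known results, on an enlarged probability space where necessary.

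- **Coupling** (Berbee, 1979). Any $j$ blocks of the process separated by lags of at least $m$ can be replaced by independent blocks with the same marginal laws. The probability of any change is at most $jC_0e^{-m/C_0}$. In particular, we may treat $\mathcal V$ as independent of $\mathcal T$.
- **Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $H_i$ be independent centered matrices with at most $k$ rows and columns. Suppose $|H_i|\le B$, and that $|\sum\mathbb EH_iH_i'|$ and $|\sum\mathbb EH_i'H_i|$ are at most $v$. Then $\Pr(|\sum H_i|>y)\le2k\exp\{-y^2/(2v+2By/3)\}$.
- **Gaussian coupling** (Zaitsev, 1987, with Strassen's theorem). Fix $y>0$. A sum of independent centered vectors in $\mathbb R^k$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance. Their distance exceeds $y$ with probability at most $Ck^{5/2}\exp\{-y/(Ck^{5/2}B)\}$.
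- **Gaussian concentration.** For $Z\sim N(0,I_k)$ and fixed $\mu$, the variable $|Z+\mu|$ has variance at most one. It exceeds, or falls below, its mean by $y$ with probability at most $e^{-y^2/2}$ each.

In Lemmas 1 and 2, sums run over $n'\in[T/\log T,T]$ consecutive dates.

**Lemma 1.** *Let $\bar X_t=(X_t',\varepsilon_{t+h}/\sigma)'$, $b\le1$ and $1\le k\le Tb$. Let $A(u)$ and $B(u)$ be matrices with $q+1$ rows, at most $k$ columns and bounded norm, vanishing for $|u|>b$. Put $G=(n'f_0b)^{-1}\sum_tA(U_t)'\bar X_t\bar X_t'B(U_t)$. Then*
$$\Big|\mathbb EG-b^{-1}\!\int A'B\Big|\le Cb,\qquad |G-\mathbb EG|\le(\log T)^C\sqrt{k/(Tb)}\quad\text{w.o.p.}$$
*The same holds with $\bar X_t$ replaced by the scalar $1$.*

*Proof.* By (C.2) and (C.3), $f(u)\mathbb E(\bar X_t\bar X_t'\mid U_t=u)=f_0I+O(|u|)$. This gives the first bound.

For the second, set a summand to zero if some entry of $A'\bar X_t$ or $B'\bar X_t$ exceeds $m$ in absolute value. By (C.2), w.o.p. no summand changes, and the means change negligibly. A modified summand $H$ has $|H|\le km^2$, and $|\mathbb EHH'|$ and $|\mathbb EH'H|$ are at most $Ckm^2b$. Split the dates into residue classes modulo $m$. Couple each class to an independent sequence and apply the Bernstein inequality with $y=C(\sqrt{vm}+Bm)$. Summing over the classes gives the claim. □

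**Lemma 2.** *Let $H(u)$ be $q\times k$, with $|H(u)|\le\log T$ and $H(u)=0$ for $|u|>b$, where $1/T\le b\le1$. Put $\xi=(n'f_0\sigma^2b)^{-1/2}\sum_tH(U_t)'X_t\varepsilon_{t+h}$.*

*(a) $\mathbb E\xi=0$, and each entry of $\mathrm{cov}(\xi)-b^{-1}\int H'H$ is $O(b\log^CT)$.*

*(b) Suppose $b\in\mathcal I$, $k\le2\log^2T$ and $b^{-1}\int H'H=I$. Then there is $Z\sim N(0,I_k)$, depending only on these observations and auxiliary randomization, with $|\xi-Z|\le C/\log T$ w.o.p.*

*Proof.* Truncate the entries of the summands at $\log^6T$ and recenter them. By (C.2), this changes covariances negligibly, and in (b) it changes $\xi$ negligibly w.o.p.

The lag-zero covariance gives the leading term in (a). By (C.1), the covariance of two entries at a lag between 1 and $m$ is $O(b^2\log^CT)$. Longer lags contribute negligibly by mixing. This proves (a).

For (b), divide the dates into alternating blocks of lengths $m^3$ and $m$. Couple the long blocks to independent ones, and separately do the same for the short blocks. By the calculation for (a), the covariances of the long block sums add to $I+O(m^{-2})$, and those of the short ones add to $O(m^{-2})$. Each normalized block sum has norm at most $e^{-\sqrt{\log T}/2}\log^CT$. Apply Gaussian coupling to both sums with $y=1/\log T$. A standard normal vector in $\mathbb R^k$ has norm $O(\log T)$ w.o.p., so (b) follows. □

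**Lemma 3.** *Let $1\le M,x\le\log^2T$. Let $E$ be a subspace of dimension at most $2M$ determined by $\mathcal T$, with projection $P_E$. Then w.o.p. $\|z\|_{\mathcal V}=\{1+O(1/\log T)\}|z|$ on $E$. Outside a further event of probability at most $2e^{-x}\log T$,*
$$|z_E-P_E\theta|\le C\{r_T+|\theta-P_E\theta|/\log T\}.$$

*Proof.* Condition on $\mathcal T$, and let $n'=\lceil T/s\rceil$. Lemma 1 gives the norm comparison. It also gives $n_b\sim2n'f_0b$ and $\widehat v^2=\sigma^2+|\theta|^2+o(1)$ w.o.p.

In an orthonormal basis of $E$, the Gram matrix of $\mathrm{FV}_b$ divided by $2n'f_0b$ is $I+o(1)$. Write
$$Y_{t+h}-X_t'P_E\theta=X_t'(\theta-P_E\theta)+U_tX_t'\dot\theta+X_t'r(U_t)+\varepsilon_{t+h}.$$
We bound the contribution of each term to $z_{E,b}-P_E\theta$.

- Since $\theta-P_E\theta\perp E$, the first contributes at most $C|\theta-P_E\theta|/\log T$ by Lemma 1.
- Since the window is symmetric, the second contributes at most $Cb^2+o(\delta(b))$.
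- The third contributes at most $Cb^\beta$.
- By Lemma 2(b), the fourth contributes at most $(1+o(1))\sigma(\sqrt{2M}+\sqrt{2x})/\sqrt{n_b}$, outside an additional event of probability $e^{-x}$.

There are at most $2\log T$ windows. Hence, on the stated event and for all of them,
$$|z_{E,b}-P_E\theta|\le\delta(b)+B(b),\qquad B(b)=C\{b^\beta+|\theta-P_E\theta|/\log T\}.$$
Here $B$ is increasing, $\delta$ is nonincreasing, and $\delta(b)\le2\delta(2b)$.

If $B>\delta$ at the smallest window, comparison with that window gives $|z_E-P_E\theta|\le8\min B$. Otherwise, let $b^*$ be the largest window with $B\le\delta$. It passes the rule in Step 1, so $\widehat b\ge b^*$ and
$$|z_E-P_E\theta|\le8\delta(b^*)\le16\min_b\{\delta(b)+B(b)\}.$$
In either case, choose $b\asymp\{s(M+x)/T\}^{1/(2\beta+1)}$, which lies in $\mathcal I$ for large $T$. □

For a step $e$, define the rings $A_k=\{u:(k-1)e<|u|\le ke\}$ and
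$$y_k=k\widehat\alpha(ke)-(k-1)\widehat\alpha((k-1)e),\qquad \bar r_k=\frac1{2e}\int_{A_k}r,\qquad \zeta_k=\frac1{2nf_0e}\sum_{t\in\mathcal T}1\{U_t\in A_k\}X_t\varepsilon_{t+h},$$
with $y_1=\widehat\alpha(e)$.

**Lemma 4.** *Let $1\le J\le q\le T^a$ with $a<\gamma/2$. Put $l=(J/T)^{1/(2\beta+1)}$ and $\rho=l^\beta$, and let $l/\log T\le e\le l$. Then w.o.p., for all $k\le s$ and all $j$,*
$$|y_k-\theta-\bar r_k-\zeta_k|+|(\widehat P_j-P_j)(\bar r_k+\zeta_k)|\le T^{-c}\rho,\qquad |(\widehat P_j-P_j)\theta|\le T^{-c}t_j^{1/2}.$$

*Proof.* We suppress powers of $\log T$. Put $\phi=\sqrt{q/(Tl)}=\rho\sqrt{q/J}$ and $b=ke$. By Lemma 1, the normalized Gram matrix of $(X_t',X_t'U_t/b)'$ is $\mathrm{diag}(I,I/3)+O(l+\phi)$. The normalized noise score has norm $O(\phi)$. The normal equations therefore give
$$\widehat\alpha(ke)=\theta+\frac1k\sum_{i\le k}(\bar r_i+\zeta_i)+O\{(l+\phi)(\rho+\phi)\}.$$
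Since $Tl\ge T^\gamma$, we have $\phi^4/\rho^2=q^2/(JTl)\le T^{2a-\gamma}$. Also $l^2/J\le\max\{T^{-2/(2\beta+1)},T^{-1}\}\le T^{-\gamma/2}$, so $l^2\phi^2/\rho^2\le T^{a-\gamma/2}$. As $\rho\le\phi$, the remainder is $O(T^{-c}\rho)$.

Lemma 1 also gives $|\widehat\Sigma_{\mathcal T}-I|=O(T^{-1/5})$, and hence $\max_j|\widehat P_j-P_j|=O(T^{-1/5})$. Now use $|\bar r_k+\zeta_k|=O(\rho\sqrt q)$, the bound $a<2/5$, and the identity $(\widehat P_j-P_j)\theta=(\widehat P_j-P_j)(\theta-P_j\theta)$. □

The next lemma follows the Gaussian prior argument of Pinsker (1980).

**Lemma 5.** *Take a bounded number of disjoint coordinate blocks, with sizes $d_i\to\infty$. Let the bounded functions $G_i$ vanish outside $[-b,b]$, where $b\to0$. Put $\tau_i=G_i(0)$ and $F_i=Tf_0(\sigma^2d_i)^{-1}\int G_i^2$, and fix $\kappa\in(0,1]$. Suppose that $\mathcal P$ contains the reference law with $\alpha(u)=\sum_iG_i(u)z_i$ whenever each $z_i$ is supported on block $i$ and $|z_i|\le\kappa$. Then*
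$$R^*(\mathcal P)\ge\kappa^2\sum_i\frac{\tau_i^2}{1+F_i}-o\Big(\sum_i\tau_i^2\Big).$$

*Proof.* Fix $\kappa_1<\kappa$, and let the $z_i$ be independent $N(0,\kappa_1^2I/d_i)$. Given the data, their joint covariance is $(\Lambda+\Gamma)^{-1}$. Here $\Lambda=\mathrm{diag}(d_iI/\kappa_1^2)$, and $\Gamma$ is the information matrix given the design.

By (C.3), $\mathbb E\Gamma\preceq(1+o(1))\,\mathrm{diag}(d_iF_iI)$. Matrix inversion is convex, so the Bayes risk for $\theta=\sum\tau_iz_i$ is at least $(1-o(1))\kappa_1^2\sum\tau_i^2/(1+F_i)$.

Projecting an estimator on the ball of radius $(\sum\tau_i^2)^{1/2}$ cannot increase its loss when all $|z_i|\le\kappa$. The complementary event has prior probability $o(1)$. By Cauchy–Schwarz, it contributes $o(\sum\tau_i^2)$ to the Bayes risk of the projected estimator. Let $\kappa_1\uparrow\kappa$. □

**Proof of Theorem 1.** Apply Lemma 3 to all the spaces $E_i+E_j$. Let $D_i$ and $D_{ij}$ be the distances from $\theta$ to $E_i$ and to $E_i+E_j$. Let $*$ be an index minimizing $D_i$. By Pythagoras' theorem,
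$$\Delta_{ij}=(D_i^2-D_{ij}^2)^{1/2}-(D_j^2-D_{ij}^2)^{1/2}+O\{r_T+(D_i+D_j)/\log T\}.$$
If $D_i\ge D_j$, the difference of square roots is at least $D_i-D_j$. Consequently,
$$D_{\widehat\imath}-D_*-C(r_T+D_{\widehat\imath}/\log T)\le\Delta_{\widehat\imath*}\le\max_j\Delta_{*j}\le C(r_T+D_*/\log T).$$
Thus $D_{\widehat\imath}\le(1+C/\log T)D_*+Cr_T$. Lemma 3 for $E_{\widehat\imath}$ now gives the inequality. Since $D_*\le|\theta|$, truncation is inactive. Then $\widehat\theta\in E_{\widehat\imath}$, so its loss is at least $\mathcal L_T$, and the last assertion follows. □

**Proof of Theorem 2.** For each law in $\mathcal P$, we construct an average, and then a prior on $\mathcal P$ whose Bayes risk nearly equals the risk bound for that average. The construction combines blocks, as in Efromovich & Pinsker (1984), with hardest one-dimensional subproblems, as in Donoho & Liu (1991). Let $l$ and $\rho$ be as in Lemma 4, so that $\rho^2=(J/T)^\gamma=J/(Tl)$.

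*Step 1: the order of the lower bound.* By the definition of $J$, some law in $\mathcal P$ has $t_{J-1}\ge\rho^2/4$. By monotonicity, $\Xi_T$ admits every vector of norm at most $\rho/2$ supported on the first $J$ coordinates. Apply Lemma 5 to this block with $G(u)=(\rho/2-L|u|^\beta)_+$, for which $F=O(1)$. This gives
$$R^*(\mathcal P)\ge c\rho^2.\tag{A.1}$$

*Step 2: blocks and weights.* Fix a law in $\mathcal P$ and $\eta\in(0,1/2)$. Constants written $C_\eta$ may depend on $\eta$, while those written $C$ do not.

Take a dyadic $d\in(\eta J/2,\eta J]$, and put $I_0=\lceil2\eta^{-2-1/\beta}\rceil$. Since $t_{I_0d}\le\rho^2$, some $I\in\{2^jI_0:0\le j<\lceil1/\eta\rceil\}$ satisfies
$$t_{Id}-t_{2Id}\le\eta\rho^2.\tag{A.2}$$
Put $Q_i=P_{id}-P_{(i-1)d}$, and define $\widehat Q_i$ likewise. Take a dyadic $e\in(\eta'l/2,\eta'l]$, where $\eta'\le\eta$ is fixed below. For $2\le i\le I$ and $k\ge1$, put
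$$\nu=\frac{2Tf_0e}{\sigma^2d},\qquad \omega_{ik}=|Q_i\bar r_k|+\eta I^{-1/2}L(ke)^\beta.$$
By (C.4),
$$\Big(\sum_i\omega_{ik}^2\Big)^{1/2}\le(1+\eta)L(ke)^\beta.\tag{A.3}$$

Let $\tau_i^0$ solve $\nu\sum_k\omega_{ik}(\tau_i^0-\omega_{ik})_+=1$. At least $l/(2e)$ indices satisfy $l\le ke\le2l$, and for these $\eta I^{-1/2}L\rho\le\omega_{ik}\le6L\rho$. Since $\nu l/(2e)\ge f_0/(\sigma^2\rho^2)$, we obtain $\tau_i^0\le C_\eta\rho$, with $C_\eta$ independent of $\eta'$. As $\nu\le C\eta'/(\eta\rho^2)$, we can fix $\eta'$, depending only on $\eta$, so that $\nu(\tau_i^0)^2\le\eta$.

Call block $i$ *heavy* if $t_{(i-1)d}>\rho^2\log T$. Put $\tau_i=\tau_i^0$ for heavy blocks, and $\tau_i=\min\{\tau_i^0,|Q_i\theta|\}$ for the others. Define
$$g_{ik}=(\tau_i-\omega_{ik})_+,\qquad S_i=\nu\sum_kg_{ik}^2,\qquad w_{ik}=\frac{\nu\tau_ig_{ik}}{1+S_i},\qquad \pi_i=1-\sum_kw_{ik}.$$
The identity $\tau_ig_{ik}=g_{ik}^2+\omega_{ik}g_{ik}$ gives
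$$\pi_i=\frac{1-\nu\sum_k\omega_{ik}g_{ik}}{1+S_i}\ge0.$$
If $\pi_i>0$, then $\tau_i<\tau_i^0$, so block $i$ is not heavy and $\tau_i=|Q_i\theta|$. In all cases, therefore,
$$\Big|Q_i\Big(\sum_kw_{ik}\bar r_k-\pi_i\theta\Big)\Big|\le\sum_kw_{ik}\omega_{ik}+\pi_i\tau_i=\frac{\tau_i}{1+S_i},\qquad \frac1\nu\sum_kw_{ik}^2=\frac{\tau_i^2S_i}{(1+S_i)^2}.\tag{A.4}$$

For block 1, use equal weights summing to one on the first $\lceil\eta^{1/(2\beta+1)}l/e\rceil$ rings, so $\pi_1=0$. Then $|\sum_kw_{1k}\bar r_k|^2+\nu^{-1}\sum_kw_{1k}^2\le C\eta^\gamma\rho^2$.

*Step 3: the risk of the average.* Both $I$ and the largest $k$ with some $w_{ik}\ne0$ are at most $C_\eta$. Hence, for large $T$,
$$\theta^\circ=\sum_{i=1}^I\widehat Q_i\sum_kw_{ik}y_k$$
lies in the span of the group (1) indexed by $(d,e)$. Recall that $\pi_i=0$ for heavy blocks and that $t_{Id}\le\rho^2$. Lemma 4 then gives, w.o.p.,
$$\theta^\circ-\theta=\sum_iQ_i\Big(\sum_kw_{ik}\bar r_k-\pi_i\theta\Big)-(\theta-P_{Id}\theta)+\sum_{i,k}w_{ik}Q_i\zeta_k+o(\rho).$$
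The deterministic terms are mutually orthogonal. By Lemma 2(a), the random term is centered, with second moment at most $\nu^{-1}\sum_{i,k}w_{ik}^2+o(\rho^2)$.

In Theorem 1 we have $r_T=o(\rho)$. Its exceptional event has probability at most $T^{-1+o(1)}$, so it contributes $o(\rho^2)$ to the risk. By (A.2) and (A.4),
$$\mathbb E|\widehat\theta-\theta|^2\le\sum_{i=2}^I\frac{\tau_i^2}{1+S_i}+t_{2Id}+C\eta^\gamma\rho^2+o(\rho^2).\tag{A.5}$$
In particular, $R^*(\mathcal P)=O(\rho^2)$.

*Step 4: a matching prior.* For $2\le i\le I$, let $G_i=\tau_i$ on $[-e,e]$ and $G_i=g_{ik}$ on $A_{k+1}$ for $k\ge1$. Assign $G_i$ to the *preceding* block, namely the coordinates in $((i-2)d,(i-1)d]$. Assign
$$G_*(u)=(t_{2Id}^{1/2}-\eta L|u|^\beta)_+$$
to the coordinates in $(Id,2Id]$. Discard functions that vanish identically. The remaining blocks lie in $\{1,\dots,q\}$.

We check the hypothesis of Lemma 5 with $\kappa=1/(1+2\eta)$. On $A_{k+1}$ we have $|G_i(u)-\tau_i|\le\omega_{ik}$ and $ke<|u|$. So (A.3) gives (C.4), with $\dot\theta=0$.

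Let $t_k'$ be the approximation errors of a resulting law. For $(i-2)d\le k<(i-1)d$ with $2\le i\le I$,
$$t_k'\le\sum_{j=i}^I\tau_j^2+t_{2Id}\le t_{(i-1)d}\le t_k.$$
If block $i$ is heavy, the middle inequality holds for large $T$ because its left side is at most $C_\eta\rho^2$. Otherwise no later block is heavy, and it follows from $\tau_j\le|Q_j\theta|$. For $(I-1)d\le k<2Id$ we have $t_k'\le t_{2Id}\le t_k$, and $t_k'=0$ for larger $k$. Monotonicity of $\Xi_T$ now puts the law in $\mathcal P$.

Finally, $F_i=S_i+\nu\tau_i^2\le S_i+\eta$ and $F_*\le C\eta^{-1/\beta}J/(Id)\le C\eta$. Lemma 5 yields
$$\sum_{i=2}^I\frac{\tau_i^2}{1+S_i}+t_{2Id}\le(1+C\eta)R^*(\mathcal P)+o(\rho^2).$$
All remainders are uniform in the law fixed in Step 2. Combine this with (A.1) and (A.5), take the supremum over $\mathcal P$, and let $\eta\downarrow0$. □

For the remaining proofs, put $A=\int g_\beta$. Then $V/A=\gamma$ and $\int g_\beta(v)|v|^\beta dv=A-V$. Define $b(y)$ by
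$$Tf_0VL^2b(y)^{2\beta+1}=\sigma^2y,\qquad\text{so that}\quad L^2b(y)^{2\beta}=\Phi(y).\tag{A.6}$$

**Proof of Theorem 3.** Let $b=b(2\beta q)$. Take a dyadic $e\in(b/s,2b/s]$ and put $w_k=(Ab)^{-1}\int_{A_k}g_\beta(u/b)\,du$. These weights sum to one and vanish for $k>s$. So $\theta^\circ=\sum_kw_ky_k$ lies in the span of a group (1) with $d\ge q$.

Lemma 4 with $J=q$ gives, w.o.p.,
$$\theta^\circ-\theta=\mu^\circ+\varsigma\xi+o\big((R_T^0)^{1/2}\big).\tag{A.7}$$
Here $\mu^\circ=\sum_kw_k\bar r_k$ and $\varsigma^2=\sigma^2\sum_kw_k^2/(2nf_0e)$. The vector $\xi$ has the form in Lemma 2, with leading covariance $I$. By (C.4), Cauchy–Schwarz and (A.6),
$$|\mu^\circ|\le(1+o(1))(1-\gamma)Lb^\beta,\qquad q\varsigma^2\le\frac{q\sigma^2V}{nf_0bA^2}=(1+o(1))\frac{\gamma^2}{2\beta}L^2b^{2\beta}.$$
Since $(1-\gamma)^2+\gamma^2/(2\beta)=1/(2\beta+1)$,
$$|\mu^\circ|^2+q\varsigma^2\le(1+o(1))R_T^0.\tag{A.8}$$
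By Lemma 2(a), the truncated version of $\theta^\circ$ gives the upper bound.

When $q\to\infty$, apply Lemma 5 to one block of size $q$, with $G(u)=Lb^\beta g_\beta(u/b)$ and $\kappa=1$. Then $F=2\beta$, which gives the lower bound. □

**Proof of Theorem 4(a).** Put $l=(p/T)^{1/(2\beta+1)}$ and $\rho^2=l^{2\beta}=p/(Tl)$. The function $\chi$ is concave, and
$$2x\le\chi(x)\le2\sqrt{qx}+2x.\tag{A.9}$$
Hence $R_T^{\rm ad}\asymp\rho^2$ for $\beta<2$, and it suffices to prove the first assertion.

*Step 1: the test statistics.* By Lemma 3, $|\widetilde\theta-\theta|\le s\rho$ outside an event of probability at most $T^{-1+o(1)}$. Such events contribute $o(\rho^2)$ to the risk, and we discard them.

Consider a test with $b\le sl$. Put $A'=\int g_{\beta'}$ and $V'=\int g_{\beta'}^2\ge c/s^2$, and define
$$\kappa_b=\Big(\frac{nf_0b}{\sigma^2V'}\Big)^{1/2},\qquad \mu=\kappa_b\Big\{A'(\theta-\widetilde\theta)+\int g_{\beta'}(v)r(bv)\,dv\Big\}.$$
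We claim that, w.o.p. and simultaneously for these tests,
$$W(\beta',b)=|Z+\mu|+O(\kappa_bb^2)+o(1),\tag{A.10}$$
where $Z\sim N(0,I_q)$ depends on the test and is independent of $\widetilde\theta$.

Indeed, Lemma 2(b) replaces the noise by $Z$. By Lemma 1, the terms containing $\theta-\widetilde\theta$ and $r(U_t)$ give $\mu+o(1)$. By symmetry, the term containing $U_t\dot\theta$ gives $O(\kappa_bb^2)+o(1)$. Lemma 1 also shows that $\widehat\Sigma_{\mathcal T}$, $\widehat\sigma^2$ and $\sum g_t^2$ equal $I$, $\sigma^2$ and $nf_0bV'$ up to relative errors $O(e^{-\sqrt{\log T}/3})$. These errors multiply quantities of size $O(\log^CT)$. This proves (A.10).

*Step 2: rejections at small bandwidths.* If $b\le ls^{-8}$, then $|\mu|+\kappa_bb^2\le C\sqrt p/s^2$. For $R\ge\sqrt q$, Chernoff's bound gives
$$\Pr(|Z|>R)\le e^{-\psi(R)},\qquad \psi(R)=\tfrac12\{R^2-q-q\log(R^2/q)\},$$
where $\psi'\ge0$ and $\psi''\ge1$. By (A.10), rejection requires $|Z|$ to exceed the first term in (3) by $\sqrt p/(2s)$. This has probability at most $(b/l_0)e^{-p/(8s^2)}$.

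If such a test leads to the choice of $\widehat\theta$, the loss is at most $Cs^3p/(Tb)$ by (4). There are $O(s^2\log T)$ tests, so their total contribution to the risk is at most
$$(\log T)^C\,T^{-4/5}e^{-\log T/(8s^2)}=o(\rho^2).$$
In every other case the loss is at most $Cs^{11}\rho^2$. Since $s^{11}p^{-1/2}\to0$, we may now also discard events of probability $O(p^{-1/2})$. In particular, for $z$ independent of $Z$, Gaussian concentration lets us assume
$$\big||Z+z|-(q+|z|^2)^{1/2}\big|\le1+\sqrt{\log p}.\tag{A.11}$$

*Step 3: the loss of $\widehat\theta$.* With $x=\sqrt{\log T}$, Theorem 1 has $r_T=o(\rho)$ and exceptional probability $O(p^{-1/2})$. In (A.7), we have $\varsigma^2\log p\le CT^{-\gamma}\log p=o(\rho^2)$. Lemma 2(b), (A.8) and (A.11) therefore give
$$|\widehat\theta-\theta|^2\le R_T^0+o(\rho^2).$$

*Step 4: the loss when $\widetilde\theta$ is retained.* Fix $\eta\in(0,1)$, and put $\chi_0=\chi(\lambda\log T)$ and $y=\chi_0+\eta p$. Choose a test with $\beta'\to\beta$ and $b/b(y)\to1$. Then $b\asymp l$, and $\log_+(l_0/b)\le\lambda\log T$ for large $T$.

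Since $|\widehat\theta-\widetilde\theta|\le2s\rho$, this test satisfies (4). If $\widetilde\theta$ is retained, it cannot have rejected. By (A.10) and (A.11),
$$(q+|\mu|^2)^{1/2}\le(q+\chi_0)^{1/2}+C\kappa_bb^2+o(\sqrt p).$$

If $\beta<2$, then $\kappa_bb^2=o(1)$, so $|\mu|^2\le y$ for large $T$. The definition of $\mu$ and (A.6) give
$$A'|\widetilde\theta-\theta|\le\frac{\sqrt y}{\kappa_b}+Lb^\beta\!\int g_{\beta'}(v)|v|^\beta dv=(1+o(1))Lb^\beta\{V+(A-V)\}.$$
Thus
$$|\widetilde\theta-\theta|^2\le(1+o(1))\Phi(y)\le\Phi(\chi_0)+C\eta^\gamma\rho^2+o(\rho^2).$$

If $\beta=2$, then $\chi_0=0$, $b\asymp\eta^{1/5}l$ and $\kappa_bb^2\le C\sqrt{\eta p}$. Hence $|\mu|^2\le C\sqrt\eta\,p$ for large $T$, and
$$|\widetilde\theta-\theta|\le C(|\mu|/\kappa_b+b^2)\le C\eta^{3/20}\rho.$$
The constants do not depend on $\eta$. Combine Steps 2–4 and let $\eta\downarrow0$. □

**Proof of Theorem 4(b).** Passing to subsequences, assume that $q/\log T$ has a limit in $[0,\infty]$. If the limit is positive, Theorem 3 gives the lower bound $(1-o(1))R_T^0$. If it is zero, then $R_T^0=o(\Phi(\chi_0))$ by (A.9). If it is infinite, then $\Phi(\chi_0)=o(R_T^0)$.

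It remains to prove the lower bound $(1-o(1))\Phi(\chi_0)$ when $q=O(\log T)$. We use the change of measure of Lepski (1990), with a spherical mixture as the alternative.

Fix $\eta\in(0,1)$. Put $y=\chi((1-\eta)\lambda\log T)\asymp\log T$, $b=b(y)$ and $g_t=g_\beta(U_t/b)$. For $|z|=1$, the reference law with $\alpha(u)=Lb^\beta g_\beta(u/b)z$ belongs to $\mathcal P(\beta,L)$. Let $\bar{\mathbb P}$ be the mixture of these laws over uniform $z$, and let $\mathbb P_0$ be the reference law with $\alpha\equiv0$.

Given $z$, the log likelihood ratio is $\sqrt y\,z'\xi-yz'\Gamma z/2$, where
$$\xi=\frac{\sum_{t\le T}g_tX_tY_{t+h}}{\sigma(Tf_0bV)^{1/2}},\qquad \Gamma=\frac{\sum_{t\le T}g_t^2X_tX_t'}{Tf_0bV}.$$
By Lemma 1, $\Gamma=I+o_p(1)$. Under $\bar{\mathbb P}$, we have $\xi=\sqrt y\,\Gamma z+\Gamma^{1/2}Z$, with $Z$ standard normal and independent of $z$ and the design. So $|\xi|^2=q+y+o_p(\log T)$. Moreover,
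$$\frac{d\bar{\mathbb P}}{d\mathbb P_0}\le T^{o_p(1)}\,\ell(|\xi|),\qquad \ell(R)=\mathbb E_z\exp(\sqrt y\,Rz_1-y/2).$$

The function $\ell$ is increasing on $[0,\infty)$, and $\mathbb E\ell(|Z|)=1$. Hence $\ell(R)\le1/\Pr(|Z|\ge R)$. Integrating the chi-square density over $[R^2,R^2+1]$ and using Stirling's formula gives
$$\Pr(|Z|\ge R)\ge c(R^2+1)^{-1}e^{-\psi(R)},\qquad R^2\ge q.$$
Now $\psi(\sqrt{q+y})=(1-\eta)\lambda\log T$, and $\psi$ has derivative at most $1/2$ as a function of $R^2$. Therefore $d\bar{\mathbb P}/d\mathbb P_0\le T^{(1-\eta/2)\lambda}$ with $\bar{\mathbb P}$-probability tending to one.

Let $B=\{|\check\theta|^2>\eta^2\Phi(y)\}$. Markov's inequality gives $\mathbb P_0(B)\le T^{-\lambda+o(1)}$, so
$$\bar{\mathbb P}(B)\le T^{(1-\eta/2)\lambda}\,\mathbb P_0(B)+o(1)\to0.$$
Under $\bar{\mathbb P}$ we have $|\theta|^2=\Phi(y)$, so outside $B$ the loss is at least $(1-\eta)^2\Phi(y)$. Concavity of $\chi$ gives $\Phi(y)\ge(1-\eta)\Phi(\chi_0)$. Let $\eta\downarrow0$. □

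**Proof of Corollary 1.** Suppose first that $c>0$. Then $R^*(\mathcal P(\beta,L))\sim R_T^0\asymp(p/T)^\gamma$ by Theorem 3. Also, $\chi(\lambda\log T)/q$ tends to the root $x\ge0$ of $x-\log(1+x)=2\lambda/c$. Therefore
$$\frac{R_T^{\rm ad}}{R^*(\mathcal P(\beta,L))}\to\max\Big\{1,\ (2\beta+1)\Big(\frac x{2\beta}\Big)^\gamma\Big\}.$$
The limit equals one exactly when $x\le x_\beta$, that is, when $c\ge c^*(\beta)$. As $\beta$ increases, $\lambda$ decreases and $x_\beta$ increases, so $c^*$ is decreasing. Theorem 4(a) now proves (a).

An estimator attaining the minimax rate on $\mathcal P(2,L')$ meets the requirement of Theorem 4(b), by Theorem 3. This proves (b) for $c>0$. For $c=0$, use in addition that $R^*(\mathcal P(\beta_0,L))\le(1+o(1))R_T^0=o(R_T^{\rm ad})$. □
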